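# A DIRECT PROOF OF THE STABILITY THEOREM FOR COVER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Yuan, Ying, and Sayed showed that their cluster-based online method, COVER, converges linearly to a steady-state error governed by the in-cluster variance alone. We prove this theorem without auxiliary lemmas. One orthogonality identity removes the data noise exactly, and a three-line estimate handles what remains. The argument allows a larger step-size and gives a smaller noise term, which is attained. As a separate application, we determine the mean-square deviation (MSD) of COVER to first order using only second moments. The result shows that the published MSD expression needs a correction when the relaxation coefficient is held fixed.

*Index Terms—* Online learning, Clustered data, Variance reduction, Mean-square stability, COVER, SAGA.

## 1. INTRODUCTION AND RELATED WORKS

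In online learning, a stream of samples of a random variable $x$ is used to estimate

$$w^\star=\arg\min_{w\in\mathbb R^M}J(w),\qquad J(w)\triangleq\mathbb E\,Q(w;x).\tag{1}$$

When the samples fall into clusters, stochastic gradient descent (SGD) with constant step-size $\mu$ is affected by variation both within and between the clusters. The COVER method [1] stores one gradient estimate per cluster in order to cancel the second effect. Its main guarantee [1, Theorem 1] is a one-step contraction, which implies

$$\limsup_{i\to\infty}\mathbb E\|w^\star-w_i\|^2=O(\mu\sigma_{\rm in}^2),\tag{2}$$

where $\sigma_{\rm in}^2$ is the average in-cluster variance.

**Contribution.** The argument in [1] has three stages. It bounds the gradient noise of COVER, derives two coupled recursions for the iterate and the stored gradients, and merges them by estimating a ratio of contraction coefficients. The first two stages are lemmas whose proofs are omitted there. Section 4 replaces all three stages with one calculation. An iteration changes only two vectors of the Lyapunov function, and the same zero-mean noise enters both, so its total cost can be read off exactly. The rest needs only convexity of the squared norm and the assumptions themselves.

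Section 5 is not needed for that proof. It treats the MSD expression stated without proof in [1, Theorem 2]. That expression is false in general for a fixed relaxation coefficient. We prove a corrected formula, which recovers it when the coefficient tends to zero.

**Related Works in the Literature.** The algorithm and the Lyapunov function are those of [1], which builds on SAGA [2]. Lyapunov functions of this form appear in [3]. The two elementary inequalities we use are also familiar. The bound on a centered control variate comes from the analyses of SVRG [4] and SAGA. Following a single relaxed table entry, with weights that cancel its sampling probability, is a device from dual-free SDCA [5]. Our contribution is the direct reduction of the streaming theorem to these two inequalities.

Tondji, Kashubin, and Cisse [6] extend the theorem to mini-batches, again by way of a gradient-noise lemma. The unified theory of [7] requires two auxiliary bounds to be verified first. At the Lyapunov weight of [1], its bounds for noisy SAGA give the noise constant $5$, where [1] has $4$. The closest short proof we know is that of Fareed and Lodhi [8]. It treats SAGA with uniform sampling and exact component gradients, using two lemmas and the objective gap. Our bound on the search direction is the same as theirs, but we need neither function values nor their lemma on component gradients. The analysis in [9] controls the age of the stored gradients and gives high-probability bounds for finite sums. Neither [8] nor [9] covers in-cluster noise.

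## 2. PROBLEM FORMULATION

We use the model of [1]. At time $i$, independently of the past, a label $n_i\in\{1,\dots,N\}$ is drawn with $\mathbb P(n_i=n)=p_n>0$, and a sample $x_i$ is drawn from that cluster. With $J_n(w)\triangleq\mathbb E[Q(w;x_i)\mid n_i=n]$, we have

$$J=\sum_{n=1}^Np_nJ_n,\qquad \sum_{n=1}^Np_n\nabla J_n(w^\star)=0.\tag{3}$$

**Assumption 1** (RISK FUNCTIONS). *There are $\delta,\nu>0$ such that, for all $u,v,x,n$,*

$$\|\nabla Q(u;x)-\nabla Q(v;x)\|\le\delta\|u-v\|,\tag{4}$$

$$(u-v)^{\mathsf T}\big(\nabla J_n(u)-\nabla J_n(v)\big)\ge\nu\|u-v\|^2.\tag{5}$$

Averaging (4) shows that each $\nabla J_n$ is also $\delta$-Lipschitz.

### 2.1. The In-Cluster Gradient Noise

Let $\mathcal F_{i-1}$ denote the history before time $i$, and put

$$\widetilde w_i\triangleq w^\star-w_i,\qquad s_i\triangleq\nabla Q(w_{i-1};x_i)-\nabla J_{n_i}(w_{i-1}).\tag{6}$$

**Assumption 2** (GRADIENT NOISE). *For every cluster $n$,*

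$$\mathbb E[s_i\mid\mathcal F_{i-1},n_i=n]=0,\qquad \mathbb E[\|s_i\|^2\mid\mathcal F_{i-1},n_i=n]\le\beta_n^2\|\widetilde w_{i-1}\|^2+\sigma_n^2.\tag{7}$$

These moments depend on the past only through $w_{i-1}$, so conditioning on the past iterates alone, as in [1], gives the same assumption. We write $\bar\beta^2\triangleq\sum_np_n\beta_n^2$ and $\sigma_{\rm in}^2\triangleq\sum_np_n\sigma_n^2$.

## 3. VARIANCE-REDUCED ONLINE METHOD

**Assumption 3** (OBSERVED STRUCTURE). *The learner knows the probabilities $p_n$ and sees each label $n_i$.*

**Algorithm 1. The COVER method [1]**

Choose $0<\alpha\le p_{\min}\triangleq\min_np_n$ and set $\alpha_n=\alpha/p_n\le1$. Start from $w_0=0$ and $g_0^{(n)}=0$. For $i=1,2,\dots$, compute

$$w_i=w_{i-1}-\mu d_i,\qquad d_i\triangleq\nabla Q(w_{i-1};x_i)-g_{i-1}^{(n_i)}+\bar g_{i-1},\tag{8}$$

$$g_i^{(n)}=\begin{cases}(1-\alpha_n)g_{i-1}^{(n)}+\alpha_n\nabla Q(w_{i-1};x_i),&n=n_i,\\ g_{i-1}^{(n)},&n\ne n_i.\end{cases}\tag{9}$$

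Here $\bar g_i\triangleq\sum_np_ng_i^{(n)}$, which [1] maintains by an equivalent recursion. By (4), (7), and induction, all these vectors have finite second moments.

## 4. CONVERGENCE PROPERTY

The Lyapunov function of [1] is

$$V_i\triangleq\mathbb E\|\widetilde w_i\|^2+\gamma G_i,\qquad G_i\triangleq\sum_{n=1}^Np_n\mathbb E\|g_i^{(n)}-\nabla J_n(w^\star)\|^2,\qquad\gamma\triangleq\frac{3\mu^2}{\alpha}.\tag{10}$$

**Theorem 1** (STABILITY CONDITION). *Let Assumptions 1–3 hold, and let*

$$0<\mu\le\min\left\{\frac{\nu}{5\delta^2+4\bar\beta^2},\ \frac{\alpha}{3\nu}\right\}.\tag{11}$$

*Then, for every $i\ge1$,*

$$V_i\le(1-\mu\nu)V_{i-1}+\mu^2\sum_{n=1}^Np_n(1+3\alpha_n)\sigma_n^2.\tag{12}$$

**Proof.** Abbreviate $j=n_i$, $s=s_i$, $\widetilde w=\widetilde w_{i-1}$, $\bar g=\bar g_{i-1}$, and set

$$a=\nabla J_j(w_{i-1})-\nabla J_j(w^\star),\qquad h=g_{i-1}^{(j)}-\nabla J_j(w^\star).$$

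By (3), and because a variance is at most a second moment,

$$\mathbb E[h\mid\mathcal F_{i-1}]=\bar g,\qquad\mathbb E\|h-\bar g\|^2\le\mathbb E\|h\|^2=G_{i-1}.\tag{13}$$

The iteration changes just two of the vectors in (10):

$$\begin{aligned}\widetilde w&\ \mapsto\ \widetilde w+\mu\big(a-(h-\bar g)\big)+\mu s&&\text{with weight }1,\\ h&\ \mapsto\ (1-\alpha_j)h+\alpha_ja+\alpha_js&&\text{with weight }\gamma p_j=3\mu^2/\alpha_j.\end{aligned}$$

Given $\mathcal F_{i-1}$ and $j$, the noise $s$ has mean zero and everything else is fixed. Its contribution to $V_i$ is therefore exactly

$$S\triangleq\mu^2\,\mathbb E\big[(1+3\alpha_j)\|s\|^2\big]\overset{(7)}{\le}4\mu^2\bar\beta^2\,\mathbb E\|\widetilde w\|^2+\mu^2\sum_np_n(1+3\alpha_n)\sigma_n^2.\tag{14}$$

For the remainder, (13), convexity of $\|\cdot\|^2$, and Assumption 1 give

$$\begin{aligned}V_i-V_{i-1}-S&=\mathbb E\Big[2\mu\widetilde w^{\mathsf T}a+\mu^2\|a-(h-\bar g)\|^2+\tfrac{3\mu^2}{\alpha_j}\big(\|(1-\alpha_j)h+\alpha_ja\|^2-\|h\|^2\big)\Big]\\ &\le\mathbb E\Big[2\mu\widetilde w^{\mathsf T}a+2\mu^2\big(\|a\|^2+\|h\|^2\big)+3\mu^2\big(\|a\|^2-\|h\|^2\big)\Big]\\ &\le-(2\mu\nu-5\mu^2\delta^2)\,\mathbb E\|\widetilde w\|^2-\mu^2G_{i-1}.\end{aligned}\tag{15}$$

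Add (14) and (15). Condition (11) says that $\mu^2(5\delta^2+4\bar\beta^2)\le\mu\nu$ and $\mu^2\ge\mu\nu\gamma$, so (12) follows. ■

Theorem 1 contains [1, Theorem 1]. The condition assumed there, $\mu\le\min\{\nu/(6(\delta^2+\bar\beta^2)),\,\alpha/(6\nu)\}$, implies (11). The function $V_i$ and the rate are the same, and the last term of (12) is at most the term $4\mu^2\sigma_{\rm in}^2$ obtained there. Iterating (12) gives

$$\mathbb E\|\widetilde w_i\|^2\le(1-\mu\nu)^iV_0+\frac{4\mu\sigma_{\rm in}^2}{\nu},\tag{16}$$

which proves (2). The noise term in (12) cannot be lowered: if $V_0=0$ and (7) holds with equality, then $a=h=\bar g=0$ at $i=1$, and (12) is an equality. Section 6 gives such an instance.

**Remark.** One more standard fact gives step-sizes of the order familiar from SAGA [2, 8]. A convex function $f$ with $\delta$-Lipschitz gradient satisfies $\|\nabla f(u)-\nabla f(v)\|^2\le\delta(u-v)^{\mathsf T}(\nabla f(u)-\nabla f(v))$ [10, Theorem 2.1.5]. Thus $\|a\|^2\le-\delta\widetilde w^{\mathsf T}a$. Using this in the last step of (15) replaces $\delta^2$ by $\delta\nu$ in (11).

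## 5. STEADY-STATE PERFORMANCE

We now identify the leading constant in (2). Define

$$z_i\triangleq\nabla Q(w^\star;x_i)-\nabla J_{n_i}(w^\star),\qquad R^{(n)}\triangleq\mathbb E[z_iz_i^{\mathsf T}\mid n_i=n],\qquad\bar R\triangleq\sum_np_nR^{(n)}.$$

These matrices are finite because $\|z_i-s_i\|\le2\delta\|\widetilde w_{i-1}\|$.

**Assumption 4** (HESSIAN AT THE MINIMIZER). *The risk $J$ is twice differentiable at $w^\star$, with Hessian $H$.*

This is weaker than the Lipschitz-Hessian condition in [1]. Assumption 1 gives $\nu I\preceq H\preceq\delta I$. As in the usual MSD analysis [11], we linearize at $w^\star$. In place of the fourth-moment bounds used there, we rely on truncation and uniform integrability, which are standard tools in stochastic approximation [12].

**Theorem 2** (MSD EXPRESSION). *Let Assumptions 1–4 hold. As $\mu\to0$, uniformly over $3\mu\nu\le\alpha\le p_{\min}$,*

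$$\limsup_{i\to\infty}\Big|\mathbb E\|\widetilde w_i\|^2-\frac\mu2{\rm Tr}(H^{-1}R_\alpha)\Big|=o(\mu),\qquad R_\alpha\triangleq\sum_{n=1}^Np_n\frac{2-\alpha}{2-\alpha_n}R^{(n)}.\tag{17}$$

**Proof.** Applied to a sequence, $O(\cdot)$ and $o(\cdot)$ will describe the $\limsup_{i\to\infty}$ of its magnitude as $\mu\to0$, uniformly in $\alpha$. For example, (16) gives $\mathbb E\|\widetilde w_i\|^2=O(\mu)$. We repeatedly use the fact that, for $0<\theta\le1$,

$$m_i\le(1-\theta)m_{i-1}+c_i\quad\Longrightarrow\quad\limsup_im_i\le\theta^{-1}\limsup_ic_i.\tag{18}$$

*Step 1: the search direction.* Let $k_i^{(n)}$ follow recursion (9), started at zero, with input $z_i$ in place of the gradient. Put

$$\xi_i=z_i-k_{i-1}^{(n_i)}+\sum_np_nk_{i-1}^{(n)}.$$

The differences $e_i^{(n)}=g_i^{(n)}-\nabla J_n(w^\star)-k_i^{(n)}$ follow (9) with input $b_i=\nabla Q(w_{i-1};x_i)-\nabla Q(w^\star;x_i)$. Convexity and (4) give

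$$\mathbb E\|e_i^{(n)}\|^2\le(1-\alpha)\mathbb E\|e_{i-1}^{(n)}\|^2+\alpha\delta^2\mathbb E\|\widetilde w_{i-1}\|^2,$$

so $\mathbb E\|e_i^{(n)}\|^2=O(\mu)$. Since $d_i-\xi_i=b_i-e_{i-1}^{(n_i)}+\sum_np_ne_{i-1}^{(n)}$, we obtain

$$\mathbb E\|d_i-\xi_i\|^2=O(\mu).\tag{19}$$

Given all the labels, the vectors $k_i^{(1)},\dots,k_i^{(N)}$ are independent and have mean zero. Their unconditional covariances satisfy

$$C_i^{(n)}=\big(1-\alpha(2-\alpha_n)\big)C_{i-1}^{(n)}+\alpha\alpha_nR^{(n)},$$

and hence converge to $\alpha_nR^{(n)}/(2-\alpha_n)$. Using $(1-p_n)\alpha_n=\alpha_n-\alpha$, we find

$$\mathbb E\,\xi_i\xi_i^{\mathsf T}=\bar R+\sum_np_n(1-p_n)C_{i-1}^{(n)}\ \longrightarrow\ R_\alpha\preceq2\bar R.$$

Moreover, given the labels, $k_i^{(n)}$ is a convex combination of zero and noise samples from cluster $n$. By Jensen's inequality,

$$\mathbb E(\|k_i^{(n)}\|^2-T)_+\le\mathbb E[(\|z_1\|^2-T)_+\mid n_1=n],$$

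and the right side tends to zero as $T\to\infty$. Thus $\|k_i^{(n)}\|^2$, and therefore $\|\xi_i\|^2$, is uniformly integrable over $i$ and $\alpha$. Combining these facts with (19), we get

$$\mathbb E\,d_id_i^{\mathsf T}=R_\alpha+o(1),\qquad\mathbb E\big[\|d_i\|^2\mathbf 1_{A_i}\big]=o(1)\ \text{ whenever }\mathbb P(A_i)=o(1).\tag{20}$$

*Step 2: the linearization error.* Let $r_i=\nabla J(w_i)+H\widetilde w_i$. Given $\varepsilon>0$, fix $\rho>0$ such that $\|\nabla J(w^\star-u)+Hu\|\le\varepsilon\|u\|$ on the ball $\|u\|\le\rho$. Let $\Pi$ be the projection onto this ball, and put $y_i=\widetilde w_i-\Pi(\widetilde w_i)$. Since $r_i$ is a $2\delta$-Lipschitz function of $\widetilde w_i$,

$$\|r_i\|\le\varepsilon\|\widetilde w_i\|+2\delta\|y_i\|.\tag{21}$$

The event $A_i=\{y_{i-1}\ne0\text{ or }y_i\ne0\}$ has probability $O(\mu)$ by Chebyshev's inequality. We claim that

$$\|y_i\|\le\|y_{i-1}+\mu d_i\mathbf 1_{A_i}\|.$$

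Off $A_i$, both sides vanish. On $A_i$, the left side is the distance from $\widetilde w_i$ to the ball, and the right side is its distance to the point $\Pi(\widetilde w_{i-1})$ of the ball.

Now square and take expectations, noting that $y_{i-1}\mathbf 1_{A_i}=y_{i-1}$ and $\mathbb E[d_i\mid\mathcal F_{i-1}]=\nabla J(w_{i-1})$. Since $y_{i-1}=t\widetilde w_{i-1}$ for some $t\in[0,1]$, (5) gives $y_{i-1}^{\mathsf T}\nabla J(w_{i-1})\le-\nu\|y_{i-1}\|^2$. By (20),

$$\mathbb E\|y_i\|^2\le(1-2\mu\nu)\mathbb E\|y_{i-1}\|^2+o(\mu^2).$$

Hence $\mathbb E\|y_i\|^2=o(\mu)$. As $\varepsilon$ was arbitrary, (21) gives $\mathbb E\|r_i\|^2=o(\mu)$.

*Step 3: the variance balance.* Let $q$ be a unit eigenvector of $H$ with eigenvalue $\lambda$, and put $m_i=\mathbb E(q^{\mathsf T}\widetilde w_i)^2$. From $\widetilde w_i=\widetilde w_{i-1}+\mu d_i$,

$$\begin{aligned}m_i&=(1-2\mu\lambda)m_{i-1}+2\mu\,\mathbb E\big[(q^{\mathsf T}\widetilde w_{i-1})(q^{\mathsf T}r_{i-1})\big]+\mu^2\mathbb E(q^{\mathsf T}d_i)^2\\ &=(1-2\mu\lambda)m_{i-1}+\mu^2q^{\mathsf T}R_\alpha q+o(\mu^2),\end{aligned}$$

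where the second line uses the Cauchy–Schwarz inequality, Step 2, and (20). Applying (18) shows that $|m_i-\mu q^{\mathsf T}R_\alpha q/(2\lambda)|=o(\mu)$. Summing over an orthonormal eigenbasis proves (17). ■

The expression in [1, Theorem 2] has $\bar R$ in place of $R_\alpha$. The difference,

$$R_\alpha-\bar R=\alpha\sum_{n=1}^N\frac{1-p_n}{2-\alpha_n}R^{(n)},\tag{22}$$

comes from noise retained in the stored gradients. The published expression is therefore valid to first order when $\alpha\to0$ along with $\mu$, for instance when $\alpha=6\mu\nu$. For fixed $\alpha$, it underestimates the leading term whenever $N\ge2$ and $\bar R\ne0$.

## 6. EXAMPLE

Take $M=1$, $Q(w;x)=(w-x)^2/2$, and two equally likely clusters, in each of which $x=\pm1$ with equal probability. All assumptions of [1] hold, with $w^\star=0$, $\beta_n=0$, and $\delta=\nu=H=\sigma_n^2=R^{(n)}=1$. Choose $\alpha=1/4$, so that $\alpha_n=1/2$.

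Here $V_0=0$ and $V_1=5\mu^2/2$, so (12) holds with equality at $i=1$. Also $R_\alpha=7/6$, so the MSD of COVER is $7\mu/12+o(\mu)$, whereas [1, Theorem 2] predicts $\mu/2$. SGD has MSD $\mu/(2-\mu)$ on this problem. Thus, for fixed $\alpha$, COVER improves on SGD only when the between-cluster variance outweighs the correction (22).
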